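# Tight Iteration Complexity of Two Constant-step Single-loop Algorithms for Saddle Point Problems with Bilevel Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and Yazdandoost Hamedani introduced two single-loop algorithms for nonconvex-concave saddle point problems with a strongly convex lower level. They proved that the one-sided projection-free method finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations, and the fully projected method in $O(\epsilon^{-5})$. We determine how far these bounds can be improved without changing the algorithms. Let $\kappa$ be the lower-level condition number, let the upper-level function be globally smooth and concave in the dual variable with modulus $\bar\mu\in[0,1/2]$, and fix the other problem constants. With the best constant parameters in their standard ranges, both algorithms have worst-case complexity

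$$\Theta\Big(\frac{\kappa^3}{\epsilon^2}\Big(\kappa+\frac1{\epsilon+\bar\mu}\Big)\Big)\qquad(\kappa\ge24,\ \epsilon\le1/25).$$

In the merely concave case this is $\Theta(\kappa^3\epsilon^{-3}+\kappa^4\epsilon^{-2})$. Linearity in the dual variable does not help the projection-free method. The lower bound comes from explicit examples in which the lag of the lower-level estimates keeps the iterates rotating forever.

## 1 Introduction

Robust multi-task learning and adversarial training combine a worst-case objective with an inner training problem. They lead to the saddle point problem with bilevel structure (SPB)

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)\triangleq\Phi(x,\theta^*(x),y),\qquad \theta^*(x)=\arg\min_\theta g(x,\theta).\tag{1}$$

Here $\mathcal X,\mathcal Y$ are convex and compact, $\Phi$ is concave in $y$, and $g$ is strongly convex in $\theta$.

The algorithms i-BRPD:OPF and i-BRPD:FP of [1], called OPF and FP below, add a dual regularizer of weight $\mu$ and update every variable once per iteration. OPF uses a linear minimization oracle (LMO) for $\mathcal X$, while FP uses a projection. Their speed depends on how large the primal step can be before the other variables fall too far behind. We find this threshold up to a constant factor.

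### 1.1 Literature Review

**Bilevel Optimization.** One-step tracking of the lower-level solution and of the associated linear system was combined with an LMO in [2]. Zhou et al. [3] sharpen the analysis of single-loop implicit differentiation. Sharp $\kappa^4$ scaling for a different, Hessian-free scheme is reported in [4]. These works have no maximization variable.

**Saddle Point Problems.** With a primal LMO and a dual projection, the single-loop bounds of Boroun et al. [5] and Giang-Tran et al. [6] are $O(\epsilon^{-4})$. A multi-loop method with a localized LMO needs $\tilde O(\epsilon^{-3.5})$ iterations [7].

With projections on both sides, Li et al. [8] show that dual-regularized gradient descent ascent takes $\Theta(\epsilon^{-4})$ iterations when its primal step has order $\mu^2$. They reach $O(\epsilon^{-3})$ by adding a proximal center, and momentum gives $O(\epsilon^{-5/2})$ [9]. A step-size ratio linear in the dual condition number is known to suffice locally [10]. Ha [11] uses limit cycles to show that a quadratic ratio is necessary when concavity is replaced by a Polyak–Łojasiewicz condition.

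**Saddle Point Problems with Bilevel Structure.** The closest work is [1]. Its analysis bounds the distance from $y_k$ to the regularized maximizer, which leads to a primal step of order $\epsilon^3$. We bound the increments of $y_k$ instead.

Lemma 4.3 is a discrete, lagged form of a property of best-response dynamics used by Hofbauer and Sorin [12], related to the passivity viewpoint of [13]. The chain in Lemma 5.1 follows the zero-chain idea of [14].

### 1.2 Contribution

Under Assumptions 2.1–2.3, with optimally chosen constant parameters as in Definition 3.1, and for $\kappa\ge24$ and $\epsilon\le1/25$, we obtain the following iteration counts.

| Method and dependence on $y$ | Stated in [1] | This paper |
|---|---|---|
| OPF, concave | $O(\kappa^3\epsilon^{-4}+\kappa^5\epsilon^{-2})$ | $\Theta(\kappa^3\epsilon^{-3}+\kappa^4\epsilon^{-2})$ |
| OPF, linear | $O(\kappa^4\epsilon^{-3})$ | $\Theta(\kappa^3\epsilon^{-3}+\kappa^4\epsilon^{-2})$ |
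| FP, concave | $O(\kappa^3\epsilon^{-5})$ | $\Theta(\kappa^3\epsilon^{-3}+\kappa^4\epsilon^{-2})$ |
| FP, strongly concave (fixed modulus) | $O(\kappa^3\epsilon^{-4})$ | $\Theta(\kappa^4\epsilon^{-2})$ |

- The upper bound holds for all $\kappa\ge1$. Without a lower level, it improves the bound for the method of [5] from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$, provided smoothness and concavity hold on the whole space. To our knowledge, this improves on all published iteration bounds with a primal LMO and a dual projection in this setting.
- The lower bound covers every admissible constant tuning, including steps far larger than those analyzed in [1]. It concerns the iterates of these two algorithms and is not an oracle lower bound for arbitrary methods.

### 1.3 Motivating Example

Let $\mathcal X=\mathcal Y$ be the unit disk, $g=\|\theta-\kappa x\|^2/\kappa$ and $\Phi=\langle\theta,y\rangle$. Then $\mathcal L=\kappa\langle x,y\rangle$. Informally, the primal and dual iterates rotate around the solution. Regularization damps the rotation, while the lower-level estimates, which lag by about $\kappa$ iterations, amplify it.

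For OPF with a small step $\gamma$, these effects balance at a gap of order $\kappa^3\gamma/\mu$. Since $\mu$ must be $O(\epsilon)$, this forces $\gamma=O(\epsilon^2/\kappa^3)$. Section 5 makes the example exact. Section 4 shows that, for $\epsilon\le1/\kappa$, no instance forces a step of smaller order.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

Fix $L\ge4$, and let $\kappa\ge1$ and $\bar\mu\in[0,1/2]$. All spaces are Euclidean, of arbitrary finite dimension. Constants in $\lesssim$, $O(\cdot)$ and $\Theta(\cdot)$ depend only on $L$. Write $z=(x,\theta)$ and $f(x)=\max_{y\in\mathcal Y}\mathcal L(x,y)$.

**Assumption 2.1.** On the whole space, $\nabla\Phi$ is $L$-Lipschitz and $\Phi(z,\cdot)+\frac{\bar\mu}2\|\cdot\|^2$ is concave for every $z$. On $\mathcal X\times\mathcal Y$, $\|\nabla_z\Phi(x,\theta^*(x),y)\|\le L$.

**Assumption 2.2.** The map $\nabla_\theta g$ is continuously differentiable. For $x\in\mathcal X$ and all $\theta$, we have $\kappa^{-1}I\preceq\nabla^2_{\theta\theta}g\preceq I$ and $\|\nabla^2_{\theta x}g\|\le L$. Both matrices are $L$-Lipschitz there.

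**Assumption 2.3.** The sets $\mathcal X,\mathcal Y$ are convex and compact, with diameters at most $L$. The initial point satisfies $x_0\in\mathcal X$, $y_0\in\mathcal Y$ and

$$f(x_0)-\min_{\mathcal X} f\le L,\qquad\|\theta_0-\theta^*(x_0)\|\le L\kappa,\qquad\|w_0\|\le L\kappa,$$

where $w_0$ initializes the linear-system estimate in (3).

An *instance* is a problem and an initial point satisfying these assumptions. They are the assumptions of [1], with $g$ rescaled and all implicit constants, including a bound on $\nabla_x\Phi$, made uniform.

**Definition 2.1.** Let $\mathcal G_{\mathcal Y}=\|y-\mathcal P_{\mathcal Y}(y+\nabla_y\mathcal L)\|$, where $\mathcal P$ denotes projection. Let

$$\mathcal G_{\mathcal X}=\max_{s\in\mathcal X}\langle\nabla_x\mathcal L,x-s\rangle\ \text{ for OPF},\qquad \mathcal G_{\mathcal X}=\|x-\mathcal P_{\mathcal X}(x-\nabla_x\mathcal L)\|\ \text{ for FP}.$$

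A pair $(x,y)$ is *$\epsilon$-stationary* if $\mathcal G_{\mathcal X}+\mathcal G_{\mathcal Y}\le\epsilon$.

### 2.2 Problem Properties

Implicit differentiation gives $\nabla_x\mathcal L=\nabla_x\Phi-\nabla^2_{\theta x}g\,[\nabla^2_{\theta\theta}g]^{-1}\nabla_\theta\Phi$, evaluated at $\theta^*(x)$. Hence $\|\nabla_x\mathcal L\|\lesssim\kappa$. By [1, Lemmas 2.1–2.2], $\theta^*$ is $L\kappa$-Lipschitz, and on $\mathcal X\times\mathcal Y$,

$$\begin{aligned}\|\nabla_x\mathcal L(x,y)-\nabla_x\mathcal L(x',y')\|&\lesssim\kappa^3\|x-x'\|+\kappa\|y-y'\|,\\ \|\nabla_y\mathcal L(x,y)-\nabla_y\mathcal L(x',y)\|&\lesssim\kappa\|x-x'\|.\end{aligned}\tag{2}$$

## 3 The Methods

With constant parameters, the algorithms of [1] are

$$\begin{aligned}
w_{k+1}&=w_k-\eta\big(\nabla^2_{\theta\theta}g(x_k,\theta_k)w_k-\nabla_\theta\Phi(x_k,\theta_k,y_k)\big),\\
G_k&=\nabla_x\Phi(x_k,\theta_k,y_k)-\nabla^2_{\theta x}g(x_k,\theta_k)w_{k+1},\\
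s_k&\in\arg\min_{s\in\mathcal X}\ \langle G_k,s\rangle+\tfrac1{2\tau}\|s-x_k\|^2,\\
x_{k+1}&=x_k+\gamma(s_k-x_k),\\
\theta_{k+1}&=\theta_k-\alpha\nabla_\theta g(x_{k+1},\theta_k),\\
y_{k+1}&=\mathcal P_{\mathcal Y}\big(y_k+\sigma[\nabla_y\Phi(x_k,\theta_k,y_k)-\mu(y_k-y_0)]\big).
\end{aligned}\tag{3}$$

OPF has $\tau=\infty$ and FP has $\tau<\infty$. Put $\nu=\mu+\bar\mu$.

**Definition 3.1.** A tuning is *admissible* if $\alpha,\eta\in(0,2]$, $\gamma\in(0,1]$, $\mu\ge0$, $\nu>0$, $0<\sigma\le2/(L+2\mu)$ and, for FP, $\tau\in(0,1]$. It may depend on $L,\kappa,\bar\mu,\epsilon$.

*Remark 3.1.* In [1], the projected gaps use the steps $\sigma,\tau$ in place of $1$. The norm of a gradient mapping is nonincreasing in its step, so our lower bound for admissible tunings also applies to those gaps. Our upper-bound proof controls them directly.

*Remark 3.2.* The initialization in [1] is $w_0=\theta_0$. Any instance can be put in this form by translating the variable $\theta$. This changes neither the constants nor the sequence $(x_k,y_k,w_k)$.

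## 4 Analysis of the Methods

Throughout this section, $\mu\in(0,1]$, $\tau\in\{1,\infty\}$ and

$$\alpha=\eta=\frac{2\kappa}{\kappa+1},\qquad\sigma=\frac1{2L+2},\qquad\Lambda\triangleq\kappa^3\Big(\kappa+\frac1\nu\Big),\qquad\gamma\le\frac1\Lambda.\tag{4}$$

Let $M_k(y)=\mathcal L(x_k,y)-\frac\mu2\|y-y_0\|^2$. This function is $\nu$-strongly concave and $\frac1{2\sigma}$-smooth. Define

$$\begin{gathered}p_k=x_{k+1}-x_k,\qquad d_k=y_{k+1}-y_k,\qquad e_k=\theta_k-\theta^*(x_k),\\
b_k=\nabla_y\Phi(x_k,\theta_k,y_k)-\nabla_y\mathcal L(x_k,y_k),\\
h_k=\nabla M_k(y_{k+1})-\nabla M_k(y_k),\qquad\xi_k=d_k/\sigma+h_k-b_k.\end{gathered}$$

Then $\|b_k\|\le L\|e_k\|$, and $\nabla M_k(y_{k+1})-\xi_k$ lies in the normal cone $N_{\mathcal Y}(y_{k+1})$. Consequently

$$B_k(y)\triangleq M_k(y_{k+1})+\langle\xi_k,y-y_{k+1}\rangle-M_k(y)$$

dominates the Bregman divergence of $-M_k$ on $\mathcal Y$. Strong concavity and smoothness give

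$$B_k(y)\ge\tfrac\nu2\|y-y_{k+1}\|^2\quad(y\in\mathcal Y),\qquad B_k(y_k)\ge\sigma\|h_k\|^2.\tag{5}$$

### 4.1 Analysis of the Lower-level Approximation

We first discard a short transient. Set $\rho=e^{-1/\kappa}$.

**Lemma 4.1.** There is $k_0\lesssim\Lambda$ such that:

(a) $\|e_k\|\lesssim\kappa^2/\Lambda$ and $\|w_k\|+\|G_k\|\lesssim\kappa$ for $k\ge k_0$;

(b) $f(x_{k_0})-\min_{\mathcal X}f\lesssim1$;

(c) $\nabla M_{k_0}(y_{k_0})-\bar\xi\in N_{\mathcal Y}(y_{k_0})$ for some $\bar\xi$ with $\|\bar\xi\|^2\lesssim\kappa/\Lambda$.

*Proof.* The $\theta$ and $w$ steps contract by $(\kappa-1)/(\kappa+1)\le\rho$, so

$$\|e_{k+1}\|\le\rho(\|e_k\|+L\kappa\|p_k\|),\qquad\|w_{k+1}\|\le\rho\|w_k\|+2L(1+\|e_k\|).\tag{6}$$

Since $\|p_k\|\le L/\Lambda$, we get $\|e_k\|\lesssim\kappa\rho^k+\kappa^2/\Lambda$ and $\|w_k\|\lesssim\kappa+\kappa k\rho^k$. Let $N=\lceil\Lambda/\kappa\rceil\ge\kappa^3$. The bound $\rho^k\le2\kappa^2/k^2$ gives (a) for all $k\ge N$.

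In one iteration, $f(x_k)$ and the values of $M_k$ on $\mathcal Y$ change by $O(1/N)$. Thus (b) holds whenever $k_0\le2N+1$.

For (c), observe that

$$M_k(y_{k+1})-M_k(y_k)\ge\langle\xi_k,d_k\rangle\ge\|d_k\|^2-\|b_k\|^2,$$

and that $\|b_k\|^2\lesssim1/\Lambda$ for $k\ge N$. Summation yields

$$\sum_{k=N+1}^{2N}\|d_k\|^2\le M_N(y_{2N+1})-M_N(y_{N+1})+O(1)\le L\|\xi_N\|+O(1)\lesssim1.$$

Choose $j$ in this range with $\|d_j\|^2\lesssim1/N$. Take $k_0=j+1$ and $\bar\xi=\xi_j+\nabla(M_{j+1}-M_j)(y_{j+1})$. The bound on $\bar\xi$ follows from (a) and (2). ∎

Renumber the iterations so that $k_0=0$, keeping the original center of the regularizer. Fix a horizon $K\ge1$. For the analysis, extend the iterates with $0\le k\le K$ to all of $\mathbb Z$:

- For $k\ge K$, hold $x_k=x_K$ and continue the $\theta$ and $y$ updates.
- For $k<0$, set $(x_k,\theta_k,y_k)=(x_0,\theta^*(x_0),y_0)$. For these $k$, redefine $b_k=-\bar\xi$, so that $\xi_k=\bar\xi$.

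Now (5) holds for every $k$, and $p_k=0$ outside $0\le k<K$. By contraction, $\theta_k$ converges geometrically to $\theta^*(x_K)$, and $y_k$ converges geometrically to the maximizer of $M_K$ on $\mathcal Y$. Hence the sums below converge absolutely.

For a sequence $u$, write $\|u\|_2^2=\sum_{k\in\mathbb Z}\|u_k\|^2$ and $(\Delta_ru)_k=u_{k+r}-u_k$. Put

$$R=\lceil\kappa\rceil,\quad P^2=\|p\|_2^2+1/\Lambda,\quad z_k=(x_k,\theta^*(x_k)),\quad q_k=\nabla_z\Phi(z_k,y_k).$$

We have $\gamma\le P^2$. Lemma 4.1, (6) and the Lipschitz assumptions give

$$\begin{gathered}\|e\|_2\lesssim\kappa^2P,\qquad\sum_{k\ge-2R}\|b_k\|^2\lesssim\kappa^4P^2,\\
\|\Delta_jz\|_2\lesssim j\kappa P,\qquad\|\Delta_jq\|_2\lesssim j(\|d\|_2+\kappa P).\end{gathered}\tag{7}$$

### 4.2 Analysis of Gradient Estimation

Let $A_k=\nabla^2_{\theta\theta}g(z_k)$ and $J_k=\nabla^2_{\theta x}g(z_k)$, and split $q_k=(q_k^x,q_k^\theta)$. Set $\tilde w_k=A_0^{-1}q_0^\theta$ for $k\le0$, and continue it by the $w$ recursion. That recursion then holds on all of $\mathbb Z$. Define $\tilde G_k$ as in (3), using $\tilde w_{k+1}$.

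Both $\tilde w_k$ and $\tilde G_k$ have norm $O(\kappa)$. Since $\|w_k-\tilde w_k\|\lesssim\kappa\rho^k$ for $0\le k\le K$,

$$\sum_{k=0}^{K-1}\|G_k-\tilde G_k\|\lesssim\kappa^2.\tag{8}$$

For $j\ge0$, define linear maps

$$T_{k,j}(q^x,q^\theta)=\mathbf 1_{\{j=0\}}q^x-\eta J_k(I-\eta A_k)^jq^\theta.$$

They satisfy $\|T_{k,j}\|\lesssim\rho^j$ and

$$\nabla_x\mathcal L(x_k,y)=\sum_{j\ge0}T_{k,j}\nabla_z\Phi(z_k,y).\tag{9}$$

We write $u_k\approx u'_k$ to mean $\|u-u'\|_2\lesssim\kappa^4P$.

**Lemma 4.2.** For $0\le r\le2R$, we have $\tilde G_{k-r}\approx\sum_{j\ge0}T_{k,j}q_{k-r-j}$. Moreover, with $a_k=\tilde G_k-\nabla_x\mathcal L(x_k,y_k)$,

$$\|a\|_2+\|\Delta_r\tilde G\|_2\lesssim\kappa^2\|d\|_2+\kappa^4P.\tag{10}$$

*Proof.* For $i\le k$,

$$\tilde w_{i+1}=(I-\eta A_k)\tilde w_i+\eta q_i^\theta+\delta_{k,i},\qquad\|\delta_{k,i}\|\lesssim\kappa(\|z_k-z_i\|+\|e_i\|).$$

Unroll this identity backwards from $i=k-r$. In $\tilde G_{k-r}$, replace $\nabla_x\Phi$ by $q^x_{k-r}$ and $\nabla^2_{\theta x}g$ by $J_k$. These replacements obey the same bound as $\delta_{k,k-r}$. By Minkowski's inequality and (7), the total error has norm

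$$\lesssim\sum_{j\ge0}\rho^j\kappa\big((r+j)\kappa+\kappa^2\big)P\lesssim\kappa^4P.$$

Inequality (10) now follows from (9) and the last bound in (7). ∎

**Lemma 4.3.** For $1\le r\le2R$,

$$\sum_k\langle\tilde G_k-\tilde G_{k-r},p_k\rangle\lesssim\kappa^4P^2+\gamma\kappa^3\|d\|_2P.$$

*Proof.* Since $\|p_k\|\le L\gamma$, the terms with $k<r$ contribute $O(\kappa^2\gamma)$. By (8), replacing $\tilde G$ by $G$ in the other terms costs the same amount.

For $0\le j<K$, let

$$E_j(x,s)=\langle G_j,x-s\rangle-\tfrac1{2\tau}\|s-x\|^2,\qquad \bar E_j=E_j(x_j,s_j).$$

Then $0\le\bar E_j\lesssim\kappa$. The function $E_j$ is jointly concave, and $s_j$ maximizes $E_j(x_j,\cdot)$ over $\mathcal X$. Linearizing at $(x_j,s_j)$ gives, for $j=k-r$ and $r\le k<K$,

$$\begin{aligned}\langle G_k-G_j,p_k\rangle&=\gamma\big(E_j(x_k,s_k)-\bar E_k\big)\\
&\le\gamma(\bar E_j-\bar E_k)+\sum_{i=0}^{r-1}\langle\gamma G_j+p_j/\tau,\ p_{j+i}\rangle.\end{aligned}$$

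Sum over $k$. The first term telescopes to at most $O(\gamma\kappa^2)$. The terms containing $1/\tau$ total at most $rP^2$. Finally, $\langle G_{j+i},p_{j+i}\rangle\le0$, so for each $i$,

$$\sum_j\langle G_j,p_{j+i}\rangle\le\sum_j\langle G_j-G_{j+i},p_{j+i}\rangle\lesssim\|\Delta_i\tilde G\|_2P+\kappa^2\gamma.$$

Conclude using (10), $\gamma\kappa\le1$ and $\gamma\le P^2$. ∎

### 4.3 Analysis of the Maximization Component

Define

$$U^2=\max_{1\le r\le2R}\sum_kB_k(y_{k+1+r})+\sum_{i=1}^{2R}\|\Delta_id\|_2^2,$$

$$S_r=\sum_k\big\langle\nabla_x\mathcal L(x_k,y_{k+1+r})-\nabla_x\mathcal L(x_k,y_{k+1}),\ p_k\big\rangle.$$

**Lemma 4.4.** $U^2\lesssim\kappa^5P^2+\kappa\max_{0\le r\le2R}S_r$.

*Proof.* For $0\le r\le2R$, consider

$$Q_r=\sum_k\Big\{r\big[M_k(y_{k+1})-M_k(y_k)\big]-\big[M_k(y_{k+1+r})-M_k(y_{k+1})\big]\Big\}.$$

By the definition of $B_k$, the summand equals

$$B_k(y_{k+1+r})+\sum_{i=1}^r\big[B_k(y_k)+\langle\xi_k,d_k-d_{k+i}\rangle\big].$$

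Fix $i$ and put $u_k=d_k-d_{k+i}$, which vanishes for $k<-2R$. Then $\sum_k\langle d_k,u_k\rangle=\frac12\|u\|_2^2$. By (5) and Young's inequality,

$$B_k(y_k)+\langle h_k-b_k,u_k\rangle\ge-\tfrac3{8\sigma}\|u_k\|^2-2\sigma\|b_k\|^2.$$

Using (7), we obtain

$$Q_r\ge\sum_kB_k(y_{k+1+r})+\frac1{8\sigma}\sum_{i=1}^r\|\Delta_id\|_2^2-O(\kappa^5P^2).\tag{11}$$

On the other hand, a shift of the summation index and (2) give

$$\begin{aligned}Q_r-Q_{r-1}&=\sum_k\big\{[M_k(y_{k+r})-M_k(y_k)]-[M_k(y_{k+1+r})-M_k(y_{k+1})]\big\}\\
&=\sum_k\big\{(M_{k+1}-M_k)(y_{k+1+r})-(M_{k+1}-M_k)(y_{k+1})\big\}\\
&\le S_r+O(\kappa^3P^2).\end{aligned}$$

Since $Q_0=S_0=0$, summing over $r$ and comparing with (11) proves the claim. ∎

Lemma 4.3 concerns past changes of the estimated gradient, whereas $S_r$ concerns future changes of the true gradient. Second differences connect the two. Concavity controls these differences, although $\Phi$ need not be twice differentiable.

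**Lemma 4.5.** For $1\le r\le2R$ and $j\ge1$,

$$\|\Delta_j\Delta_rq\|_2\lesssim(1+j/\kappa)(\sqrt\kappa\,U+\kappa^2P).$$

*Proof.* Let $1\le i\le R$. Write $y'=y_{k+1}$, $y''=y_{k+1+2i}$ and $\bar y=(y'+y'')/2$. The function

$$H_k(z)=2\Phi(z,\bar y)-\Phi(z,y')-\Phi(z,y'')$$

is nonnegative and $4L$-smooth on the whole space. Therefore $\|\nabla H_k\|^2\le8LH_k$. Also,

$$H_k(z_k)\le2M_k(\bar y)-M_k(y')-M_k(y'')=B_k(y'')-2B_k(\bar y)\le B_k(y'').$$

Thus $\sum_k\|\nabla H_k(z_k)\|^2\lesssim U^2$.

To pass from $(\Delta_i^2q)_{k+1}$ to $-\nabla H_k(z_k)$, replace its three $z$ arguments by $z_k$, and replace $y_{k+1+i}$ by $\bar y$. In the sequence norm, the first change costs $O(\kappa^2P)$ by (7). The second costs at most $L\|\Delta_i^2y\|_2$. Since

$$(\Delta_i^2y)_{k+1}=\sum_{l=1}^i\big[(\Delta_{i+l}d)_k-(\Delta_ld)_k\big],$$

we have $\|\Delta_i^2y\|_2\le\sqrt{2R}\,U$. Hence $\|\Delta_i^2q\|_2\lesssim\sqrt\kappa\,U+\kappa^2P$.

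Next write $\Delta_i=\Sigma_i\Delta_1$, where $\Sigma_i$ is a sum of shifts. These operators and their adjoints commute. With $u=\Delta_1^2q$,

$$\|\Delta_i\Delta_{i'}q\|_2^2=\langle\Sigma_i^*\Sigma_iu,\Sigma_{i'}^*\Sigma_{i'}u\rangle\le\|\Delta_i^2q\|_2\|\Delta_{i'}^2q\|_2.$$

Finally, $\Delta_j$ is a sum of $\lceil j/R\rceil$ shifted differences of length at most $R$, and $\Delta_r$ is a sum of at most two. ∎

**Lemma 4.6.** $\|d\|_2^2\lesssim\Lambda P^2$ and $\|a\|_2\lesssim\Lambda P$.

*Proof.* The identity $Rd_k=y_{k+1+R}-y_{k+1}-\sum_{i=1}^R(\Delta_id)_k$ and (5) give

$$\|d\|_2^2\lesssim\Big(\frac1{\nu\kappa^2}+\frac1\kappa\Big)U^2=\frac\Lambda{\kappa^5}U^2.\tag{12}$$

In particular, $\gamma\kappa^3\|d\|_2\lesssim U$. For $1\le r\le2R$, equations (7) and (9) and Lemma 4.2 imply

$$\begin{aligned}\nabla_x\mathcal L(x_k,y_{k+1+r})-\nabla_x\mathcal L(x_k,y_{k+1})&\approx\sum_jT_{k,j}(\Delta_rq)_{k+1},\\
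\tilde G_k-\tilde G_{k-r}&\approx\sum_jT_{k,j}(\Delta_rq)_{k-r-j}.\end{aligned}$$

By Lemma 4.5, the right-hand sides differ in norm by

$$\lesssim\sum_j\rho^j\|\Delta_{r+j+1}\Delta_rq\|_2\lesssim\kappa^{3/2}U+\kappa^3P.$$

Lemma 4.3 therefore gives $S_r\lesssim\kappa^{3/2}UP+\kappa^4P^2$. By Lemma 4.4, $U^2\lesssim\kappa^{5/2}UP+\kappa^5P^2$. Since $U$ is finite, $U\lesssim\kappa^{5/2}P$. Apply (12) and then (10). ∎

## 5 Analysis of Hard Instances

Let $\kappa\ge24$ and $0<\epsilon\le1/25$, and fix an admissible tuning. Call it *failing* if, on some instance, no iterate is $\epsilon$-stationary. Put $\gamma'=\gamma$ for OPF and $\gamma'=\gamma\tau$ for FP. The notation introduced in Section 4 is not used here.

An unused lower level means $g=\theta^2/2$ and $\theta_0=w_0=0$. An unused dual variable means $\mathcal Y=\{0\}$, with $-\bar\mu y^2/2$ added to $\Phi$.

### 5.1 Large Regularization and Small Steps

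**Lemma 5.1.** (a) If $\mu>\epsilon$, the tuning is failing.

(b) On some instance, OPF needs at least $1/(150\gamma'\epsilon)$ iterations to reach an $\epsilon$-stationary pair. The corresponding bound for FP is $1/(150\gamma'\epsilon^2)$.

*Proof.* (a) Take $\mathcal X=\{0\}$, $\mathcal Y=[0,2]$, $y_0=0$ and $\Phi=\beta y-\bar\mu y^2/2$, where $\beta=\min\{\nu,1\}$. Since $\sigma\nu\le1$, all $y_k$ lie in $[0,\beta/\nu]$. Hence

$$\mathcal G_{\mathcal Y}=\beta-\bar\mu y_k\ge\beta\mu/\nu\ge\min\{\mu,1/2\}>\epsilon.$$

(b) Let $\delta=5\sqrt\epsilon$ for OPF and $\delta=5\epsilon$ for FP. Take $N=\lfloor\delta^{-2}\rfloor$, $\mathcal X=[0,\delta]^N$, $x_0=0$ and

$$\Phi=\sum_{i=1}^Nx^{(i)}\big(\delta/2-x^{(i-1)}\big),\qquad x^{(0)}\triangleq\delta,\quad x^{(N+1)}\triangleq0.$$

The Hessian has norm at most $2$. On $\mathcal X$, $\|\nabla\Phi\|\le3/2$ and $\Phi\ge-1/2$, so this is an instance.

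We have $\partial_i\Phi=\delta/2-x^{(i-1)}-x^{(i+1)}$. Until coordinate $i$ first reaches $\delta/2$, all later coordinates have positive partial derivatives and remain zero. A coordinate increases by at most $3\gamma'\delta/2$ per iteration. Thus the last one needs at least $N/(3\gamma')\ge1/(6\gamma'\delta^2)$ iterations to reach $\delta/2$.

Before then, let $i\ge1$ be the first index with $x^{(i)}<3\delta/4$. Its partial derivative is at most $-\delta/4$. The primal gap is therefore at least $\delta^2/16>\epsilon$ for OPF, and at least $\delta/4>\epsilon$ for FP. ∎

### 5.2 Rotating Trajectories

Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbb D$ be the closed unit disk. For $t>0$ and $u\in(0,1]$, set

$$\zeta=\frac{1+it}{1-it},\qquad\hat u=\frac u{2-u}\in[u/2,u],\qquad F_u=\frac u{\zeta-1+u}=\frac{(1-it)\hat u}{\hat u+it}.$$

Then $|\zeta|=1$ and $\hat u^2/(\hat u^2+t^2)\le|F_u|^2\le1$. For any $V\in\mathbb C$, the sequence $v_k=F_uV\zeta^k$ solves $v_{k+1}=(1-u)v_k+uV\zeta^k$.

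**Lemma 5.2.** Let $a,b\in(0,4/\kappa]$.

(a) For $c,u\in(0,1]$, there is a continuous choice of $t$ for which $\zeta^2F_aF_bF_cF_u$ is a negative real number. If $u\le\min\{a,b,c\}$, its modulus is at least $\kappa u/200$. Otherwise $|F_u|^2\ge\min\{1/2,\kappa u/64\}$.

(b) For $u\in(0,4/\kappa]$, there is a continuous choice of $t$ for which $\zeta^2F_aF_bF_u$ is a negative real number and $|F_u|\ge\kappa u/22$. If $u\le\min\{a,b\}$, then $|F_aF_bF_u|\ge\kappa u/200$.

*Proof.* (a) Let $e_j$ be the elementary symmetric polynomials of $\hat a,\hat b,\hat c,\hat u$, and take $t^2=e_3/e_1$. The product $(\hat a+it)(\hat b+it)(\hat c+it)(\hat u+it)$ has imaginary part $t(e_3-e_1t^2)=0$. The arguments of its factors sum to a number in $(0,2\pi)$, so it is negative. The remaining factor of $\zeta^2F_aF_bF_cF_u$ is $(1+t^2)^2e_4>0$.

Order $\hat a,\hat b,\hat c$ as $m_1\le m_2\le m_3$. Then $m_2\le4/\kappa$ and $t^2\le m_2(m_1+3\hat u)$. If $\hat u\le m_1$, then $t^2\le4m_1m_2$, and

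$$|F_aF_bF_cF_u|^2\ge\frac{\hat u^2}{5m_1m_2}\cdot\frac{m_1}{5m_2}\cdot\frac1{25}\ge\Big(\frac{\kappa u}{200}\Big)^2.$$

Otherwise $t^2\le4m_2\hat u$, so $|F_u|^2\ge\hat u/(\hat u+4m_2)\ge\min\{1/2,\kappa u/64\}$.

(b) Now let $e_j$ refer to $\hat a,\hat b,\hat u$, so that $e_1\le1/2$. Take $t^2=(e_2-e_3)/(1-e_1)\le96/\kappa^2$. The three denominators multiply to $(1+it)(e_2-t^2)$, which gives

$$\zeta^2F_aF_bF_u=-\frac{(1+t^2)(1-e_1)\hat a\hat b\hat u}{(\hat a+\hat b)(\hat a+\hat u)(\hat b+\hat u)}.$$

For $u\le\min\{a,b\}$, the modulus is at least $\hat u/(8(\hat a+\hat b))\ge\kappa u/128$. The bound on $|F_u|$ follows from $\hat u^2+t^2\le112/\kappa^2$. ∎

From now on, $a=2\alpha/\kappa$ and $b=2\eta/\kappa$.

**Lemma 5.3.** Let $\mu\le\epsilon$. The tuning is failing if $\gamma'>600\epsilon(\epsilon+\bar\mu)/\kappa^3$ for OPF, or if $\gamma'>200\nu/\kappa^3$ for FP.

*Proof.* For $B\in[1,\kappa]$ and $\ell\in[0,1]$, take $\mathcal X=\mathcal Y=\mathbb D$ and

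$$g=\frac{|\theta-Bx|^2}\kappa,\qquad\Phi=\frac\ell2|x|^2+\langle\theta-\mu y_0,y\rangle-\frac{\bar\mu+\ell}2|y|^2.\tag{13}$$

With $\omega_k=2w_k/\kappa$, the updates become

$$\begin{gathered}\theta_{k+1}=(1-a)\theta_k+aBx_{k+1},\qquad\omega_{k+1}=(1-b)\omega_k+by_k,\\
G_k=\ell x_k+B\omega_{k+1},\qquad y_{k+1}=\mathcal P_{\mathbb D}\big((1-\sigma(\nu+\ell))y_k+\sigma\theta_k\big).\end{gathered}$$

Admissibility gives $\sigma(\nu+\ell)\le1$. We seek a trajectory in which every variable is multiplied by $\zeta$ at each step. The first two equations hold with

$$\theta_0=B\zeta F_ax_0,\qquad\omega_0=F_by_0.$$

We will arrange $B|x_0|\le1$ and $|y_0|\le1$. Then $f\ge0$, $f(x_0)\le2$, $|\theta_0-Bx_0|\le2$ and $|w_0|\le\kappa/2$, so Assumptions 2.1–2.3 hold.

*OPF.* Take $\ell=0$. For $\lambda\in(0,1]$, apply Lemma 5.2(a) with $c=1-\lambda(1-\sigma\nu)$ and $u=\gamma$. Set

$$x_0=F_\gamma,\qquad B=\min\{\kappa,1/|x_0|\},\qquad y_0=(\lambda\sigma/c)F_c\theta_0.$$

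The quantity $|y_0|$ is continuous in $\lambda$ and tends to zero as $\lambda\to0$. We can therefore choose either $\lambda=1$ with $|y_0|\le1$, or $\lambda<1$ with $|y_0|=1$.

In both cases the dual update holds, because its argument is $y_{k+1}/\lambda$. Also, $G_0$ is a positive multiple of $\zeta^2F_aF_bF_cF_\gamma$, so it is negative. Thus $s_k=\zeta^k$, and the primal update holds.

Suppose an iterate $(x,y)$ is $\epsilon$-stationary. Let $y^+=\mathcal P_{\mathbb D}(y+Bx-\bar\mu y)$. Since $\mu\le\epsilon$, we have $|y^+-y|\le2\epsilon$. Write

$$Bx=y^+-y+\bar\mu y+n,\qquad n\in N_{\mathbb D}(y^+).$$

Either $n=0$, or $|y^+|=1$ and $n$ is a positive multiple of $y^+$. In both cases $\langle n,y\rangle\ge0$. Hence

$$\epsilon\ge\mathcal G_{\mathcal X}=B|y|+B\langle x,y\rangle\ge(B-2\epsilon)|y|\ge B|y|/2.$$

It follows that $|y^+|\le4\epsilon<1$, so $n=0$ and $B|x|\le3\epsilon$. These bounds force $\lambda=1$ and $B=\kappa$, so that $|y|=(\kappa/\nu)|F_aF_cF_\gamma|$. Lemma 5.2(a) now gives

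$$2\epsilon\ge\frac{\kappa^3\gamma}{200\nu}\qquad\text{or}\qquad9\epsilon^2\ge\min\Big\{\frac{\kappa^2}2,\frac{\kappa^3\gamma}{64}\Big\}.$$

Each alternative contradicts the hypothesis.

*FP.* For $\ell\in(0,1]$, take $B=\kappa^{1-\ell}$, $c=\sigma(\nu+\ell)$ and $u=\gamma'\ell$. With $t$ from Lemma 5.2(a), the function

$$\Gamma(\ell)=-\frac{B^2}{\ell(\nu+\ell)}\zeta^2F_aF_bF_cF_u$$

is positive and continuous. Moreover, $\Gamma(1)\le1$ and $\liminf_{\ell\to0}\Gamma(\ell)\ge\kappa^3\gamma'/(200\nu)>1$. Choose $\ell$ with $\Gamma(\ell)=1$.

Set $y_0=F_c\theta_0/(\nu+\ell)$, and scale $x_0$ so that $B\max\{|x_0|,|y_0|\}=1/4$. All projections in the algorithm and in the gaps are then inactive. The equation $\Gamma=1$ says exactly that $x_{k+1}=x_k-\gamma'G_k$, so the rotating sequence is a trajectory.

At any iterate, put $r_1=\ell x+By$ and $r_2=Bx-(\bar\mu+\ell)y$. Solving for $x,y$ and using $B\ge1$ gives $B\max\{|x|,|y|\}\le\frac32(|r_1|+|r_2|)$. Therefore

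$$\mathcal G_{\mathcal X}+\mathcal G_{\mathcal Y}\ge|r_1|+|r_2|-\mu\ge1/6-\epsilon>\epsilon.\qquad∎$$

The last obstruction uses only the two lower-level lags.

**Lemma 5.4.** There is an absolute constant $c_0>0$ such that a tuning with $\gamma'\le4/\kappa$ is failing if $\gamma'>22\epsilon/(c_0\kappa^4)$ for OPF, or if $\gamma'>200/(c_0\kappa^4)$ for FP.

*Proof.* Take $\mathcal X=\mathbb D$, leave the dual variable unused, and put $\bar H=\max\{\kappa^2,c_0\kappa^3\}$. Let $0<H\le\bar H$ and $\ell\in[0,1]$, and let $x_0\in\mathbb D$ satisfy $H|x_0|\le1/2$. We first construct an instance on which $x_k=\zeta^kx_0$ produces

$$G_k=(\ell+H\zeta^2F_aF_b)x_k,\qquad\nabla_x\mathcal L(x_k,0)=(\ell+H)x_k.\tag{14}$$

*Case $H\le\kappa^2$.* Use $g$ from (13) with $B=\sqrt H$. Take $\Phi=\frac\ell2|x|^2+\psi(\theta)$, where $\psi=|\theta|^2/2$ on $\mathbb D$ and $\psi=|\theta|-1/2$ outside it. Initialize $\theta_0=B\zeta F_ax_0$ and $\omega_0=F_b\theta_0$. Since $B|x_0|\le1$, the assumptions and (14) hold.

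*Case $H>\kappa^2$.* Put $\varsigma=H/\kappa^3\le c_0$ and $\psi(\theta)=\varsigma\kappa|\theta|^2/2$. Fix a smooth, compactly supported function $\chi$ on $\mathbb C\times\mathbb R$ that equals $1$ on the unit ball. Let

$$W(u,v)=\chi(u,v)\big[(v+\varsigma|u|^2/2)^2-v^2\big].$$

Choose $c_0\le1$ so that the first three derivatives of $W$ have norm at most $1$ whenever $\varsigma\le c_0$. With lower-level variable $(\theta,\vartheta)\in\mathbb C\times\mathbb R$, define

$$g=\frac{|\theta-\kappa x|^2+\vartheta^2}\kappa+\frac{W(\kappa\theta,\kappa\vartheta)}{\kappa^3},\qquad\Phi=\frac\ell2|x|^2-\vartheta.$$

The lower-level Hessian lies between $I/\kappa$ and $3I/\kappa$ and is $1$-Lipschitz. The optimality condition gives $|\vartheta^*(x)|\le1$ for all $x$, which bounds the initial gap.

When $\|(\theta,\vartheta)\|<1/\kappa$,

$$g=\big(|\theta-\kappa x|^2+(\vartheta+\psi(\theta))^2\big)/\kappa.$$

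This ball contains the surface $\vartheta=-\psi(\theta)$, $|\theta|\le\kappa|x_0|$, because $\kappa|x_0|\le1/(2\kappa)$. Near each $x_k$, the lower-level solution is therefore $(\kappa x,-\psi(\kappa x))$. This proves the second identity in (14).

Start on that surface with $\theta_0=\kappa\zeta F_ax_0$. The lower-level update rotates $\theta_k$ and fixes $\vartheta_k$, so it stays on the surface. There the Hessian is $\frac2\kappa(\operatorname{diag}(I,0)+nn^\top)$, with $n=(\nabla\psi(\theta_k),1)$.

Write $2w_k/\kappa=(\omega_k,\omega'_k)$. As long as $\omega'_k+\langle\nabla\psi(\theta_k),\omega_k\rangle=-1$, its update is

$$\omega_{k+1}=(1-b)\omega_k+b\nabla\psi(\theta_k),\qquad\omega'_{k+1}=\omega'_k.$$

Take $\omega_0=F_b\nabla\psi(\theta_0)$, and choose $\omega_0'$ to satisfy that condition. Rotation preserves it. Since $G_k=\ell x_k+\kappa\omega_{k+1}$, the first identity in (14) follows. Also $\|w_0\|\le\kappa$ and the initial lower-level error is at most $2/\kappa$, so this is an instance.

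*OPF.* Apply Lemma 5.2(b) with $u=\gamma$. Take $\ell=0$, $x_0=F_\gamma$ and $H=\min\{\bar H,1/(2|x_0|)\}$. Then $G_0<0$ and $s_k=\zeta^k$, so we have a trajectory. Along it,

$$\mathcal G_{\mathcal X}\ge H|x_0|\ge\min\{1/2,\ c_0\kappa^4\gamma/22\}>\epsilon.$$

*FP.* For $\ell\in(0,1]$, take $H=\bar H^{1-\ell}$ and apply Lemma 5.2(b) with $u=\gamma'\ell$. The continuous function $\Gamma(\ell)=-(H/\ell)\zeta^2F_aF_bF_u$ satisfies $\Gamma(1)\le1$ and $\liminf_{\ell\to0}\Gamma(\ell)\ge\bar H\kappa\gamma'/200>1$. Choose $\ell$ with $\Gamma(\ell)=1$, and set $x_0=1/(2H)$. The projections act as the identity and the primal update holds. Along this trajectory, $\mathcal G_{\mathcal X}=(\ell+H)|x_0|\ge1/2$. ∎

## 6 Complexity Results

Define

$$K^*=\frac{\kappa^3}{\epsilon^2}\Big(\kappa+\frac1{\epsilon+\bar\mu}\Big).$$

### 6.1 Upper Bound

**Theorem 6.1.** Let $\kappa\ge1$, $\bar\mu\in[0,1/2]$ and $\epsilon\in(0,1]$, and suppose Assumptions 2.1–2.3 hold. Use (4) with $\mu=\epsilon/(2L)$. For a sufficiently small constant $c_1=c_1(L)>0$, take

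- $\gamma=c_1\epsilon/\Lambda$ for OPF;
- $\gamma=c_1/\Lambda$ and $\tau=1$ for FP.

Then one of the first $O(K^*)$ iterates is $\epsilon$-stationary.

*Proof.* Discard the $O(\Lambda)$ iterations of Lemma 4.1 and use the notation of Section 4. Concavity and the normal-cone condition at $y_k$ give

$$M_k(y_{k+1})-M_k(y_k)\le\big\langle\xi_{k-1}+\nabla(M_k-M_{k-1})(y_k),\ d_k\big\rangle.$$

By (2), (7) and Lemma 4.6, the sum of the right-hand side over $k\ge0$ is $O(\Lambda P^2)$. Also,

$$(M_{k+1}-M_k)(y_{k+1})\le\langle\nabla_x\mathcal L(x_k,y_k),p_k\rangle+O\big(\kappa\|d_k\|\|p_k\|+\kappa^3\|p_k\|^2\big).$$

Summed over $k\ge0$, the two left-hand sides telescope to $\max_{\mathcal Y}M_K-M_0(y_0)$. This is at least $-O(1)$ by Lemma 4.1(b). Using (8), Lemma 4.6 and $\Lambda P^2\ge1$, we conclude that

$$-\sum_{k=0}^{K-1}\langle G_k,p_k\rangle\lesssim\Lambda P^2.\tag{15}$$

Put $\delta_k=\|G_k-\nabla_x\mathcal L(x_k,y_k)\|$. The same estimates give

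$$\frac1K\sum_{k=0}^{K-1}\big(\delta_k+\|d_k\|+\|b_k\|\big)\lesssim\frac{\Lambda P}{\sqrt K}.\tag{16}$$

For both algorithms,

$$\mathcal G_{\mathcal Y}(x_k,y_k)\le\tfrac1\sigma\|y_k-\mathcal P_{\mathcal Y}(y_k+\sigma\nabla_y\mathcal L(x_k,y_k))\|\le\|d_k\|/\sigma+\|b_k\|+\epsilon/2.$$

*OPF.* We have $\mathcal G_{\mathcal X}(x_k,y_k)\le-\langle G_k,p_k\rangle/\gamma+L\delta_k$. Take $K=\lceil1/(\Lambda\gamma^2)\rceil$, so that $P^2\lesssim\gamma^2K$. By (15) and (16), the average total gap is at most $\epsilon/2+O(\Lambda\gamma)$. This is at most $\epsilon$ for small $c_1$, and $K=O(\Lambda/\epsilon^2)$.

*FP.* Optimality of the projection gives $-\langle G_k,p_k\rangle\ge\|p_k\|^2/\gamma$. For small $c_1$, inequality (15) implies $\|p\|_2^2\le P^2/2$, and hence $P^2\le2/\Lambda$. Since $\mathcal G_{\mathcal X}(x_k,y_k)\le\|p_k\|/\gamma+\delta_k$, the average total gap is at most $\epsilon/2+O(\sqrt{\Lambda/K})$. Thus $K=O(\Lambda/\epsilon^2)$ suffices.

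In both cases, $\Lambda/\epsilon^2\le2LK^*$. ∎

**Corollary 6.2.** Suppose $\Phi$ does not depend on $\theta$, and Assumptions 2.1 and 2.3 hold. The regularized Frank–Wolfe method with projected dual ascent [5, Algorithm 2], tuned as above, finds an $\epsilon$-stationary pair with $O(\epsilon^{-3})$ gradients, LMO calls and dual projections.

*Proof.* With $g=\theta^2/2$ and $\kappa=1$, OPF is that method. ∎

### 6.2 Lower Bound

**Theorem 6.3.** There is an absolute constant $c_2>0$ with the following property. Let $\kappa\ge24$, $\bar\mu\in[0,1/2]$ and $0<\epsilon\le1/25$. For every admissible tuning of OPF or FP, there is an instance on which no iterate with $k<c_2K^*$ is $\epsilon$-stationary.

For OPF with $\bar\mu=0$, the instance can be taken affine in $y$, and the restriction on $\sigma$ can be relaxed to $0<\sigma\le1/\mu$.

*Proof.* A failing tuning satisfies the conclusion, so assume the tuning is not failing. Lemma 5.1(a) gives $\mu\le\epsilon$. Lemma 5.3 then bounds $\gamma'$, and in particular gives $\gamma'\le4/\kappa$. Hence Lemma 5.4 also applies. Together they yield, with an absolute constant $C$,

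$$\gamma'\le\frac C{\epsilon K^*}\quad\text{for OPF},\qquad\gamma'\le\frac C{\epsilon^2K^*}\quad\text{for FP}.$$

Lemma 5.1(b) proves the first claim.

For OPF with $\bar\mu=0$, every instance used in Section 5 is affine in $y$. The only condition on $\sigma$ needed in those constructions is $\sigma\mu\le1$. The same argument therefore proves the second claim. ∎

*Remark 6.1.* Theorems 6.1 and 6.3 give the table in Section 1.2. The term $\kappa^4\epsilon^{-2}$ shows that the FP bounds quoted from [1], which contain only $\kappa^3$, must be read as statements for $\epsilon\to0$ with $\kappa$ fixed.

*Remark 6.2.* Theorem 6.1 does not conflict with the $\Omega(\epsilon^{-4})$ bound in [8]. That bound assumes a primal step of order $\mu^2$. For fixed $\kappa$ and $\bar\mu=0$, our FP step has order $\mu$.

## 7 Conclusions

We have determined, up to constant factors, the worst-case complexity of i-BRPD:OPF and i-BRPD:FP over admissible constant tunings. Both tolerate larger primal steps than previously known, and both have accuracy exponent $3$ in the concave case. Rotating trajectories caused by lower-level lag rule out steps of larger order. Any further improvement on this problem class must leave the setting of Theorem 6.3, for example through varying step-sizes, averaged outputs or different updates.
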